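\documentclass[11pt]{amsart}
\usepackage[text={16cm,22cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\calm}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\title{Three Taxa Can Require Arbitrarily Many Reticulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the displayed tree model, a hidden subnetwork with two connecting edges
can be replaced by a single edge. We ask whether subnetworks with more
connecting edges can be replaced by ones of bounded size, and show that they
cannot. Under the general Markov model on at least four states, for every $r$
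there is a distribution on three taxa that needs exactly $r$ reticulations.
The set of all three-taxon network distributions is not semialgebraic. Both
facts follow from an explicit inequality that bounds the number of
reticulations from below. On six taxa, every number of reticulations is also
needed under the continuous-time Jukes--Cantor, Kimura, HKY and general
time-reversible models.
\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic network describes a history in which lineages both split and
merge. In the displayed tree model, each site of an alignment picks one
parent at every reticulation and evolves on the resulting tree. There are
finitely many trees on a given set of taxa, but infinitely many networks, and
one would like to know how much of this infinite family can be seen in the
distribution of site patterns.

Sullivant \cite{Sul} treats the displayed tree model as a graphical model and
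uses local modifications to show that some structure cannot be seen. For
transition models with suitable closure properties, including the general
Markov model, stacked reticulations can be contracted, and a non-root
$2$-blob of any size can be replaced by one edge. This suggests a question.
Can a $3$-blob, or any hidden subnetwork with a fixed number of connecting
edges, be replaced by one of bounded size? If so, there would be a bound on
the number of reticulations needed to produce any network distribution on $n$
taxa.

There are reasons to expect such a bound. All the models lie in one simplex,
so their dimensions stop growing. For average distances, $3$-blobs can be
shrunk away \cite{XA}. Every set of rooted triplets on $n$ taxa is consistent
with a network of level $n-1$ \cite{IKM}, and a single network with
$O(n\log n)$ reticulations displays all rooted binary trees \cite{BS}.

We show that there is no bound. Let $\calm_r$ be the set of distributions on
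$n$ taxa produced by networks with at most $r$ reticulations. Then
\[
\calm_0\subsetneq\calm_1\subsetneq\calm_2\subsetneq\cdots
\]
for the general Markov model with $k\ge4$ states and $n\ge3$
(Theorem \ref{thm:gmm}), and for the usual time-reversible models with
$k\ge 3$ states and $n\ge6$ (Theorem \ref{thm:rev}). Three taxa is optimal in
the first result, since a tree produces every distribution on two taxa. In
that case we also show that $\bigcup_r\calm_r$ is not semialgebraic.

\begin{ex}
Consider two lineages that donate genetic material to each other in turn,
together with an outgroup, as in Figure \ref{fig:ladder}. Under the general
Markov model for DNA, the ladder with $s$ reticulations produces distributions
on its three leaves that no network with fewer than $s-3$ reticulations
produces. The competing network may have any shape, any root and any
parameters.
\end{ex}

\begin{figure}[h]
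\centering
\begin{tikzpicture}[scale=.8,>=latex,
  every node/.style={circle,draw,inner sep=2pt}]
\node (z) at (1.5,4.6) {};  \node (x0) at (4.2,4.6) {0};
\node (l1) at (0,3.8) {};   \node (r1) at (3,3.4) {};
\node (r2) at (3,2.7) {};   \node (l2) at (0,2.3) {};
\node (l3) at (0,1.6) {};   \node (r3) at (3,1.2) {};
\node (x1) at (0,.2) {1};   \node (x2) at (3,.2) {2};
\foreach \u/\v in {z/x0,z/l1,z/r1,l1/r1,l1/l2,r1/r2,r2/l2,r2/r3,l2/l3,
  l3/r3,l3/x1,r3/x2} \draw[->] (\u) -- (\v);
\end{tikzpicture}
\caption{The ladder with three reticulations.}\label{fig:ladder}
\end{figure}

The closest earlier results that we know concern the first steps of this
chain. Brits, Holtgrefe, van Iersel and Martin \cite{BHIM}, settling a
conjecture from the level-$2$ study \cite{Eng}, separate the three-leaf
Jukes--Cantor tree from reticulate networks of every level that have no
$2$-blob. Currie et al.\ \cite{Cur} describe the three-leaf triangle models by
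inequalities, and Casanellas et al.\ \cite{Cas} distinguish level-$1$ networks
under equivariant models. These results do not give lower bounds that grow
while the taxa stay fixed.

Our method is to reveal the ancestry of the leaves one vertex at a time. This
gives a bi-martingale in the sense of Aumann and Hart \cite{AH}, in which
changes of direction cost reticulations. The use of separate convexity to show
that finitely many alternations never suffice is borrowed from communication
complexity, in particular from the analysis of the AND function in
\cite{BGPW}. For reversible models we also use the path switching of
Lindstr\"om \cite{Lin} and Gessel and Viennot \cite{GV}.

Section \ref{sec:background} fixes the models. Section \ref{sec:reveal}
describes how lineages can meet when certain site patterns are absent.
Section \ref{sec:ineq} derives the inequality and the results on three taxa.
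Section \ref{sec:rev} treats reversible models and depends only on
Section \ref{sec:background}.

\section{Background on the displayed tree model}\label{sec:background}

This section sets up notation and reduces the problem to finding one unbounded
family of distributions.

A \emph{network} is a finite directed acyclic graph with one source, the root,
whose $n\ge2$ sinks are the labeled leaves. We allow parallel edges and
arbitrary degrees. The \emph{number of reticulations} is
$\sum_v(\operatorname{indeg}(v)-1)$, summed over non-root vertices. Every
vertex counts as its own ancestor and descendant, unless we say ``strict''.

Each vertex $v$ has a random state $X_v$ in a set $\Sigma$ of size $k$. Each
edge $e$ has a transition matrix $M^e$ from a set $TM$ and a probability
$w_e$. The probabilities of the edges entering a non-root vertex sum to one.
The displayed tree model is the graphical model with
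\[
p(x_v\mid x_{\mathrm{pa}(v)})=\sum_{e=u\to v}w_e\,M^e(x_v\mid x_u),
\]
in which only the leaves are observed. In the \emph{general Markov model} the
root distribution and the transition matrices are arbitrary.

\begin{defn}
A \emph{reversible model} has a fixed positive root distribution $\pi$ and a
compact, multiplicatively closed set $TM$ of commuting transition matrices.
These are reversible with respect to $\pi$, have nonnegative eigenvalues, and
include the identity $I$ and the matrix $\Pi$ whose rows all equal $\pi$.
\end{defn}

\begin{ex}
If $Q$ is an irreducible reversible rate matrix, the closure of
$\{\exp(tQ):t>0\}$ is a reversible model. This covers Jukes--Cantor, HKY and
the general time-reversible model. The closures of the continuous-time Kimura
models, with separate rates on each edge, are also reversible models.
\end{ex}

Fix one of these models and $n$, and define $\calm_r$ as in the introduction.
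To \emph{add a rung} from leaf $j$ to leaf $i$, with matrix $M$ and
probability $\epsilon$, attach new leaves $i',j'$ below $i,j$ by identity
edges, and add an edge $j\to i'$ with matrix $M$ and probability $\epsilon$.
The rung \emph{fires} if this edge is chosen. Adding a rung adds one
reticulation, and the new leaf distribution depends only on the old one and
on the rung.

\begin{prop}\label{prop:basic}
The following hold for the general Markov model and for reversible models.
\begin{enumerate}
\item Each $P\in\calm_r$ is produced by a network with at most $r$
reticulations and fewer than $2n+2r$ vertices. The set $\calm_r$ is compact.
\item Suppose no $\calm_r$ contains all the distributions obtained from trees
by adding rungs. Then $\calm_r\ne\calm_{r+1}$ for all $r$, for this $n$ and for
every larger $n$.
\item If $\calm_r\ne\calm_{r+1}$, then some binary network with $r+1$
reticulations has a nonempty open set of parameters whose distributions lie
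outside $\calm_r$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) By multiplying matrices we can suppress vertices with one incoming and one
outgoing edge, and remove a root of outdegree one. Then
$\sum_v(\deg v-2)\le2r-2$ shows that at most $2r+n-2$ vertices remain besides
the root and the leaves. So $\calm_r$ is a finite union of continuous images
of compact sets.

(2) If $\calm_r=\calm_{r+1}$, then $\calm_r$ is closed under adding rungs,
contrary to the hypothesis. The hypothesis passes to larger $n$: attach the
extra leaves to the root, and note that marginalizing over leaves never
increases the number of reticulations needed.

(3) Take a network producing a point of $\calm_{r+1}\setminus\calm_r$, reduce
it as in (1), and resolve it into a binary network using identity edges. The
complement of $\calm_r$ is open.
\end{proof}

We will work with zero branch lengths and zero matrix entries. By (3), the
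lower bounds persist for nearby parameters with positive finite branch lengths
and positive entries.

\section{Revealing Lineages}\label{sec:reveal}

In this section and the next we use the general Markov model with $k\ge4$ on
a network with leaves $0,1,2$. We write $P$ for probabilities in the model,
and call an event \emph{possible} if it has positive probability. Relations
between random variables are meant almost surely.

\subsection{Routes and fronts}

The model can be generated by independent \emph{choices}, one at each vertex.
The root chooses its state. Any other vertex $v$ chooses an edge $e=u\to v$
and a map $f:\Sigma\to\Sigma$, with probability
$w_e\prod_xM^e(f(x)\mid x)$, and sets $X_v=f(X_u)$.

\begin{defn}
A \emph{route} is a path going up from a leaf to an \emph{endpoint} $v$,
together with a possible choice at each vertex of the path other than $v$,
which selects the next edge of the path. These other vertices form the
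\emph{body}. The \emph{value} of the route is the random variable $g(X_v)$,
where $g$ is the composite of the chosen maps.

A \emph{front} is a triple of routes from the leaves $0,1,2$ that prescribe
the same choice at any common body vertex, and such that no body vertex is an
ancestor of any of the three endpoints.
\end{defn}

Values are random variables in the original, unconditioned model. The values
of a front depend only on choices at ancestors of its endpoints. Hence their
joint distribution is the conditional distribution of $(X_0,X_1,X_2)$ given
the prescribed choices. It follows that the values of a front lie in the
support of the leaf distribution. It also follows that \emph{a relation
satisfied by the values of a front is satisfied by the values of every front
that extends it}.

Let $v$ be a non-root endpoint that is not a strict ancestor of another
endpoint. To \emph{reveal} $v$ is to extend all routes ending at $v$ by the
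random choice made at $v$. The result is again a front. Under successive
reveals, the distribution of the values is a martingale.

\subsection{Admissible distributions}

Identify four of the states with the subsets $0=\emptyset$, $a$, $b$,
$c=a\cup b$ of a two-element set. Call the other $k-4$ states \emph{extra},
and put $z\cup a=z\cup b=z$ for them. Let $S\subseteq\Sigma^3$ consist of the
following triples $(x_0,x_1,x_2)$.
\[
\begin{array}{c|l}
x_0 & x_1x_2\\ \hline
0 & 00,\ a0,\ 0b,\ ac,\ cb,\ cc\\
a & aa,\ ac,\ cc\\
b & bb,\ cb,\ cc\\
c & cc\\
z\text{ extra} & zz
\end{array}
\]
These are the triples reachable from constant triples by the two updates
$x_1\leftarrow x_2\cup a$ and $x_2\leftarrow x_1\cup b$. The set $S$ is
preserved by exchanging the leaves $1,2$ together with the states $a,b$. From
the table,
\begin{equation}\label{eq:S}
\begin{aligned}
(z,x,z)\in S&\ \Longrightarrow\ x\in\{z,z\cup a\},\\
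(z,z,x)\in S&\ \Longrightarrow\ x\in\{z,z\cup b\},\\
(x,z,z)\in S&\ \Longrightarrow\ x=z\text{ or }z=c.
\end{aligned}
\end{equation}
The $k$ sets $B_z=\{z,z\cup a\}\times\{z,z\cup b\}$ are pairwise disjoint.

\begin{defn}
A distribution on $\Sigma^3$ is \emph{admissible} if it is supported on $S$
and
\begin{equation}\label{eq:adm}
\sum_{z\in\Sigma}\frac{P(X_0=X_1=X_2=z)^3}{P(X_0=z)P(X_1=z)P(X_2=z)}>k-1,
\end{equation}
where a term with zero numerator is zero. A \emph{tripod} is a front whose
routes have a common endpoint, its \emph{top}, and a common value for which
every state is possible.
\end{defn}

The composite map of each route of a tripod is a bijection of $\Sigma$, and
hence so is every map along it.

\begin{prop}\label{prop:tripod}
A network whose leaf distribution is admissible has a tripod.
\end{prop}

\begin{proof}
Start with the trivial routes and reveal vertices until all three endpoints
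coincide. Evaluate the sum in \eqref{eq:adm} on the values of the current
front. Each reveal leaves at least one route unchanged, and so fixes one
factor in every denominator. H\"older's inequality gives
$\E[p^3/(xy)]\ge(\E p)^3/(\E x\,\E y)$, so the sum is a submartingale. It
therefore exceeds $k-1$ at some final front. Each term is at most one, so all
$k$ terms are positive there. Thus, for each $z$, some possible state of the
common endpoint is sent to $z$ by all three routes. These $k$ states exhaust
$\Sigma$.
\end{proof}

\subsection{Mixed fronts}

Call a front \emph{mixed} if both $(0,a,0)$ and $(0,0,b)$ are possible values.
A tripod prevents the routes of a mixed front from meeting in most ways,
because a meeting vertex would need $k+1$ states.

\begin{prop}\label{prop:mixed}
Suppose the leaf distribution is admissible. Let
$(\delta_0,\delta_1,\delta_2)$ be a mixed front with endpoints $v_i$ and
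values $D_i$.
\begin{enumerate}
\item We have $v_1\ne v_2$.
\item Suppose that $v_0=v_1$, that this vertex is not an ancestor of $v_2$,
and that $D_0=c$ is possible. Then the event $\{D_0=0,\ D_2\in\{0,b\}\}$ is
independent of the choice at $v_1$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose a tripod $(\gamma_0,\gamma_1,\gamma_2)$ such that no strict ancestor of
its top $m$ is the top of a tripod. List the vertices that are not ancestors
of any $v_i$ as $u_1,\dots,u_N$, with children before parents. Each set
$U_\ell=\{u_1,\dots,u_\ell\}$ is closed under taking descendants.

``At time $\ell$'' means that each of the six routes is cut off at its first
vertex outside $U_\ell$. Write $C_i^\ell$ and $D_i^\ell$ for the values of
$\gamma_i$ and $\delta_i$ at time $\ell$, so $D^N_i=D_i$. The $\delta_i$ form
a mixed front at every time. If $m\notin U_\ell$, then each event
\[
E_z^\ell=\{C_0^\ell=C_1^\ell=C_2^\ell=z\}
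\]
is possible. Two routes \emph{collide} at time $\ell$ if they then have the
same endpoint. Routes that have not collided before time $\ell$ have disjoint
bodies at time $\ell$.

\emph{Claim. For $0\le\ell\le N$ we have $m\notin U_\ell$, the route
$\delta_1$ does not collide with $\gamma_0$ or $\gamma_2$ at time $\ell$, and
$\delta_2$ does not collide with $\gamma_0$ or $\gamma_1$ at time $\ell$.}

This is clear for $\ell=0$. Assume it for all times before $\ell$.

Suppose that $m=u_\ell$, so $m$ is not the root. At time $\ell-1$ the
$\gamma_i$ have a common value $C$, and both $(\gamma_0,\delta_1,\gamma_2)$
and $(\gamma_0,\gamma_1,\delta_2)$ are fronts. By \eqref{eq:S} the pair
$(D_1^{\ell-1},D_2^{\ell-1})$ lies in $B_C$, so it determines $C$. The
endpoints of $\delta_1,\delta_2$ at that time lie outside $U_\ell$, so they
are not descendants of $m$. Hence $C$ is independent of the choice at $m$.
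Extending the tripod by any possible choice at $m$ then gives a tripod with a
higher top, a contradiction. So $m\notin U_\ell$.

At time $\ell$, the triples $(\gamma_0,\delta_1,\gamma_2)$,
$(\gamma_0,\gamma_1,\delta_2)$ and $(\gamma_0,\delta_1,\delta_2)$ are
therefore fronts. The first two show that
\begin{equation}\label{eq:sat}
(D_1^\ell,D_2^\ell)\in B_z\quad\text{on }E^\ell_z .
\end{equation}
Suppose $\delta_1$ collides with $\gamma_j$, where $j\in\{0,2\}$. The maps on
$\gamma_j$ are bijections, so $D_1^\ell=h(C_j^\ell)$ for some map $h$, and
$h(z)\in\{z,z\cup a\}$ by \eqref{eq:sat}. Since $D_1^\ell=0$ is possible,
$h(0)=0$. Hence $D_1^\ell=a$ forces $C_j^\ell=a$. But on the possible event
$(D_1^\ell,D_2^\ell)=(a,0)$, the third front gives $C_0^\ell=0$, and then the
first gives $C_2^\ell\in\{0,c\}$. This is a contradiction. The argument for
$\delta_2$ is symmetric, and the claim follows.

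(1) By \eqref{eq:sat}, the pair $(D_1,D_2)$ has a possible value in each
$B_z$. It has two in $B_0$ because the front is mixed. So it has at least
$k+1$ possible values and is not a function of the state of one vertex.

(2) The pair $(D_0,D_1)$ is a function of $X_{v_1}$. Its possible values
include $(0,0)$, $(0,a)$ and $(c,c)$. By \eqref{eq:sat} and the table for $S$,
they also include $(z,z)$ for every extra $z$, and an element of
$\{0,b\}\times\{b,c\}$. This accounts for $k$ values, so
\begin{equation}\label{eq:noa}
D_0\ne a.
\end{equation}

If $\delta_0$ never collides with $\gamma_1$ or $\gamma_2$, then
$(\delta_0,\gamma_1,\gamma_2)$ is a front at time $N$, and \eqref{eq:S} gives
$D_0=a$ on $E_a^N$. So there is a first time $\ell$ at which $\delta_0$
collides with some $\gamma_j$, $j\in\{1,2\}$. At that time
$(\delta_0,\gamma_1,\gamma_2)$ is a front. Thus $D_0^\ell=h(C_j^\ell)$, where
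$h(z)=z$ for $z\ne c$ by \eqref{eq:S}. Since $D_0^\ell=c$ is possible, also
$h(c)=c$. Hence $D_0^\ell=C_j^\ell$.

Suppose $j=1$. At time $\ell$, the triple $(\delta_0,\gamma_1,\delta_2)$ is a
front whose first two values agree. By \eqref{eq:S}, $D_0^\ell\in\{a,c\}$ if
and only if $D_2^\ell\in\{a,c\}$. This relation persists to time $N$. On
$E^N_a$ we have $D_1=a$ and $D_2\in\{a,c\}$, which now forces $D_0=a$. This
contradicts \eqref{eq:noa}.

So $j=2$. At time $\ell$, the triple $(\delta_0,\delta_1,\gamma_2)$ is a front
whose first and third values agree, and \eqref{eq:S} gives
\[
D_0^\ell\in\{0,a\}\iff D_1^\ell\in\{0,a\}\iff C_2^\ell\in\{0,a\}.
\]
The first equivalence persists along the fronts
$(\delta_0,\delta_1,\delta_2)$, and the second along the fronts
$(\gamma_0,\delta_1,\gamma_2)$. With \eqref{eq:noa}, this shows that $D_0=0$
if and only if $C_2^N\in\{0,a\}$. The endpoint of $\gamma_2$ at time $N$ is an
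ancestor of $v_1$ or of $v_2$, and it differs from $v_1$ by the claim. So
neither it nor $v_2$ is a descendant of $v_1$. Therefore $(C_2^N,D_2)$ is
independent of the choice at $v_1$.
\end{proof}

\section{An Inequality That Counts Reticulations}\label{sec:ineq}

In this section we turn Proposition \ref{prop:mixed} into an inequality, and
show that ladders nearly attain it.

\subsection{The inequality}

For an integer $j\ge1$ put
\[
\kappa_j(L)=\begin{cases} j\sinh(L/j)& L\ge0,\\ L& L\le0.\end{cases}
\]
This function is convex and increasing, and $L\le\kappa_j(L)\le e^L-1$. For
fixed $L>0$ it decreases strictly to $L$ as $j\to\infty$. Fix $\lambda>0$. For
$\xi,\eta\ge0$ write $\alpha=\max(\xi,\eta)$ and $\beta=\min(\xi,\eta)$, and
define
\[
\Psi_j(\xi,\eta)=\alpha^2+\alpha\beta\bigl(1+2\kappa_j(\log(\lambda/\alpha))\bigr),
\qquad \Psi_j(0,0)=0.
\]

\begin{prop}\label{prop:turn}
If $\xi'\ge0$ is a random variable with finitely many values and mean $\xi$,
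then $\E\,\Psi_j(\xi',\eta)\ge\Psi_{j+1}(\xi,\eta)$ for every $\eta\ge0$.
\end{prop}

\begin{proof}
For $\eta=0$ this is the convexity of $\xi^2$. Otherwise put
$\Lambda=\log(\lambda/\eta)$, $u=\log(\xi/\eta)$ and $u_+=\max(u,0)$. Since
$\xi^2-\eta^2=2\xi\eta\sinh u$,
\[
\Psi_j(\xi,\eta)=\eta^2+\xi\eta\,(1+2A_j(u)),\qquad
A_j(u)=\sinh u_++\kappa_j(\Lambda-u_+).
\]
The function $A_j$ is constant for $u\le0$ and convex for $u\ge0$. It attains
its minimum $\kappa_{j+1}(\Lambda)$ at $u^*=\Lambda_+/(j+1)$. So
$B(u)=A_j(\max(u,u^*))$ is convex and nondecreasing, and $B\le A_j$.

We also have $B\ge A_{j+1}$. Equality holds for $u\le0$. For $u\ge u^*$ use
$\kappa_j\ge\kappa_{j+1}$. In between, $B$ is constant and $A_{j+1}$ is
convex.

Finally, $\xi\mapsto\xi B(\log(\xi/\eta))$ is linear near zero and has the
nondecreasing derivative $B+B'$, so it is convex on $[0,\infty)$. Apply
Jensen's inequality to it.
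\end{proof}

For a distribution on $\Sigma^3$, define
\begin{gather*}
\xi=P(X_1=0),\qquad \eta=P(X_2=0),\qquad p=P(X_1=X_2=0),\\
G_1=P(X_0=0,\ X_1\in\{0,a\}),\qquad G_2=P(X_0=0,\ X_2\in\{0,b\}).
\end{gather*}
For an admissible distribution all five numbers are positive.

\begin{thm}\label{thm:ineq}
Let $P$ be an admissible distribution produced by a network with at most $r$
vertices of indegree greater than one. Put $q=p+\sqrt{\xi\eta\,P(X_0\ne c)}$.
Then
\begin{equation}\label{eq:main}
\eta G_1+\xi G_2\ \ge\
\alpha^2+\alpha\beta\bigl(1+2\kappa_{r+3}(\log(\beta/q))\bigr).
\end{equation}
\end{thm}

\begin{proof}
Start with the trivial front, and let $v_0,v_1,v_2$ denote the current
endpoints. We reveal vertices, stopping as soon as the front is not mixed or
the value of route $0$ cannot be $c$. Until then $v_1\ne v_2$, by
Proposition \ref{prop:mixed}(1).

Routes $1$ and $2$ take turns, beginning with route $1$. A turn of route $1$
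lasts as long as $v_1$ is not an ancestor of $v_2$. At each step of the turn
we reveal $v_0$ if it is a strict descendant of $v_1$, and otherwise we reveal
$v_1$. In both cases the reveal is allowed, and the revealed vertex is not an
ancestor of $v_2$. Turns of route $2$ are symmetric.

Consider a turn other than the first and the last. The moving route starts at
a strict descendant of the waiting route's endpoint, and reaches a strict
ancestor of that endpoint without visiting it. So the turn reveals a vertex of
indegree greater than one. No vertex is revealed twice, so there are at most
$r+2$ turns.

Evaluate $\xi,\eta,p,G_1,G_2$ on the values of the current front. Each is a
martingale. Use a star for quantities at the stopping time, and no star for
the initial ones. During a turn of route $1$ the number $\eta$ is constant,
and during a turn of route $2$ the number $\xi$ is constant. Thus $\xi\eta$ is
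a martingale. Padding with empty turns and applying
Proposition \ref{prop:turn} to each of the $r+2$ turns gives
\begin{equation}\label{eq:chain}
\Psi_{r+3}(\xi,\eta)\le\E\,\Psi_1(\xi^*,\eta^*).
\end{equation}

Next, $W=\eta G_1+\xi G_2$ is a martingale, since each reveal fixes one factor
in each product. Extending route $0$ alone fixes $\xi$ and $\eta$. Extending
route $1$ alone fixes $\eta$ and $G_2$. Extending routes $0$ and $1$ together
fixes $\eta$, and fixes $G_2$ by Proposition \ref{prop:mixed}(2). The other
cases are symmetric.

On $S$, each of the events $X_1=0$ and $X_2=0$ implies the events defining
both $G_1$ and $G_2$. So $W^*\ge\alpha^*(\alpha^*+\beta^*)$. Using
$\kappa_1(L)\le e^L-1$, we obtain
\begin{equation}\label{eq:end}
\Psi_1(\xi^*,\eta^*)\le W^*+2\lambda\beta^*-2\xi^*\eta^*.
\end{equation}
If the final front is not mixed, then $\beta^*=p^*$. The other way of stopping
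implies $X_0\ne c$, and in that case we use $\beta^*\le\sqrt{\xi^*\eta^*}$.
The Cauchy--Schwarz inequality gives $\E\beta^*\le q$. Now \eqref{eq:chain}
and \eqref{eq:end} yield
\[
\Psi_{r+3}(\xi,\eta)\le W+2\lambda q-2\xi\eta .
\]
Taking $\lambda=\xi\eta/q$ gives \eqref{eq:main}.
\end{proof}

\subsection{Ladders}

Fix $s\ge1$, $0<L\le1/100$ and $0<\epsilon\le1/k$. Start with the three-leaf
star tree with identity matrices. Give each state other than $c$ root
probability $\epsilon$. Add $s+1$ rungs, alternately of type $1$, which sets
$x_1\leftarrow x_2\cup a$ when it fires, and of type $2$, which sets
$x_2\leftarrow x_1\cup b$. Rung $i$ fires with probability $1-e^{-\tau_i}$,
where
\[
(\tau_1,\dots,\tau_{s+1})=(h,2h,\dots,2h,h),\qquad h=L/s.
\]
Call the resulting distribution $P_{s,L,\epsilon}$. The first rung can be
absorbed into an edge of the tree, so $P_{s,L,\epsilon}$ is produced by the
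ladder with $s$ reticulations.

\begin{prop}\label{prop:ladder}
The distribution $P_{s,L,\epsilon}$ is admissible, and it has
\[
\xi=\eta=\epsilon e^{-L},\qquad p=\xi e^{-L},\qquad
G_1+G_2=\xi\,(2+2\kappa_s(L)).
\]
\end{prop}

\begin{proof}
The support lies in $S$. The $\tau_i$ of each type sum to $L$, which gives
$\xi$, $\eta$ and $p$.

Let $\nu_z\ge\epsilon$ be the root probability of $z\in\{0,a,b,c\}$. Then
$P(z,z,z)\ge\nu_ze^{-2L}$ and
$P(X_i=z)\le\nu_z+3\epsilon\cdot2L\le\nu_ze^{6L}$ for $i=1,2$. So these four
terms of \eqref{eq:adm} are each at least $e^{-18L}>3/4$. The terms of extra
states equal one.

Given $X_0=0$, we have $X_1\in\{0,a\}$ exactly when no firing of type $2$
precedes a firing of type $1$. Let $u_i=\tau_1-\tau_2+\dots\pm\tau_i$ and
$u_0=0$. No rung of type $1$ fires with probability $e^{-L}$. If rung $i$ has
type $1$, the probability that it is the last of its type to fire and that no
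earlier rung of type $2$ fires is $e^{-L}(e^{u_i}-e^{u_{i-1}})$. The same
formulas hold for $G_2$ with $-u_i$ in place of $u_i$. Hence
\[
\frac{G_1+G_2}{\xi}=2+(e^h-1)+(s-1)(e^h-e^{-h})+(1-e^{-h})=2+2s\sinh h.
\qedhere
\]
\end{proof}

\begin{thm}\label{thm:gmm}
Consider the general Markov model with $k\ge4$ states.
\begin{enumerate}
\item For $s\ge4$ and sufficiently small $\epsilon$, every network producing
$P_{s,L,\epsilon}$ has at least $s-3$ reticulations.
\item For all $n\ge3$ and $r\ge0$ we have $\calm_r\subsetneq\calm_{r+1}$.
\item For all $n\ge3$, the set $\calm_\infty=\bigcup_r\calm_r$ is not
semialgebraic.
\end{enumerate}
\end{thm}

\begin{proof}
If $r$ reticulations suffice for $P_{s,L,\epsilon}$, then \eqref{eq:main} and
Proposition \ref{prop:ladder} give
\[
\kappa_s(L)\ge\kappa_{r+3}(L_\epsilon),\qquad
L_\epsilon=-\log\bigl(e^{-L}+\sqrt{(k-1)\epsilon}\,\bigr).
\]
For small $\epsilon$ we have $\kappa_{s-1}(L_\epsilon)>\kappa_s(L)$, and
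therefore $r+3\ge s$. This proves (1), and (2) follows from
Proposition \ref{prop:basic}.

For (3) we may take $n=3$, since marginalization is a linear map of
$\calm_\infty$ onto its three-leaf version. For $e^{-1/100}\le u<1$ define
\[
g(u)=\sup_{\rho>0}\ \inf\left\{\frac{G_1+G_2}{\xi}:
P\in\calm_\infty\text{ admissible},\ \xi=\eta,\ p=u\xi,\
P(X_0\ne c)<\rho\right\}.
\]
By Theorem \ref{thm:ineq} the infimum is at least $2-2\log(u+\sqrt\rho)$.
Ladders with $L=-\log u$ and $s\to\infty$ show that it is at most $2-2\log u$.
So $g(u)=2-2\log u$. If $\calm_\infty$ were semialgebraic, then $g$ would be
semialgebraic by the Tarski--Seidenberg theorem. But the logarithm is not
algebraic on any interval.
\end{proof}

A \emph{blob} is a maximal connected subgraph without cut edges. The
\emph{level} of a network is the largest number of reticulations in a blob.

\begin{cor}
Under the general Markov model with $k\ge4$, for every $r$ there is a
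three-leaf distribution that is produced by a network of level $r$ and by none
of smaller level. In particular, $3$-blobs cannot be replaced by subnetworks
of bounded size.
\end{cor}

\begin{proof}
It suffices to show that a three-leaf network of level $r$ produces only
distributions in $\calm_r$. Add pendant identity edges, and let $B$ be the
median of the three leaves in the tree of blobs. The part of the network
beyond a cut edge leaving $B$ contains one leaf and acts as one transition
matrix. At most one cut edge enters $B$, and its head $v$ is then the source
of $B$. The part beyond that edge supplies a joint distribution of $X_v$ and
at most one leaf. It can be replaced by a root distribution at $v$ and at most
one pendant edge. Only the reticulations of $B$ remain.
\end{proof}

\section{Time-Reversible Models}\label{sec:rev}

The updates used above are not reversible. In this section we use rungs that
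copy without mutation, arranged cyclically on three lineages. Indices of these
lineages are taken modulo $3$.

\subsection{A cyclic ladder}

Start with a tree whose root has three children, joined to it by edges with
matrix $\Pi$. Child $j$ is joined by identity edges to two leaves, with states
$X_j$ and $Y_j$. A rung of \emph{type $j$} has matrix $I$ and makes $X_j$ copy
$X_{j+1}$. Fix an integer $s\ge2$ and a number $K>1$, and let $t>0$ be small.
Add $3s$ rungs so that, read from the leaves upward, they form $s$ blocks.
Block $i$ consists of rungs of types $1,0,2$, in this order, with
probabilities
\[
t/s,\qquad tK^i/s,\qquad tK^{-i}.
\]
Call the leaf distribution $P_t$. The $Y_j$ are independent with distribution
$\pi$. Tracing lineages upward gives $X_i=Y_{\phi_i}$, where
$\phi=(\phi_0,\phi_1,\phi_2)$ is random and independent of the $Y_j$.

\begin{prop}\label{prop:orders}
As $t\to0$ we have $P(\phi_i=i+d)=O(t^d)$ for $d=1,2$, and
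\begin{equation}\label{eq:small}
P(\phi_i=i+2,\ \phi_{i+1}=i+1)=O(t^3),\qquad P(\phi=(0,1,1))=O(t^6).
\end{equation}
Moreover $P(\phi_1=2)\sim t$ and $P(\phi_0=1,\phi_2=0)\sim yt^2$, where
$1\le y\le K/(K-1)$. The limits
\[
U=\lim t^{-4}P(\phi_0=2,\ \phi_1=0),\qquad
V=\lim t^{-5}P(\phi_0=0,\ \phi_2=1)
\]
are each at least $(1-s^{-2})/6$.
\end{prop}

\begin{proof}
Lift the positions of the lineages from $\mathbb Z/3$ to $\mathbb Z$. A firing
of type $j$ moves every lineage at a position congruent to $j$ forward by one.
This preserves weak order, and lineages that meet stay together. Moving $d$
steps takes $d$ firings.

If $\phi_i=i+2$ and $\phi_{i+1}=i+1$, then by order lineage $i+1$ moves at
least three steps. If $\phi=(0,1,1)$, the lineages starting at $2,3,4$ end at
positions at least $4,6,7$. The last two never meet, so six rungs fire. This
proves \eqref{eq:small}.

To leading order, $\phi_1=2$ comes from one firing of type $1$. The event
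$\phi_0=1,\phi_2=0$ comes from a firing of type $0$ followed by one of type
$2$, so $y=s^{-1}\sum_{i\le j}K^{i-j}$. Firings of types $1,0,2,1$ in blocks
$i,j,j,l$ with $i\le j<l$ give $\phi=(2,0,0)$. Firings of types $0,2,1,0,2$ in
blocks $j,j,i,l,l$ with $j<i\le l$ give $\phi=(0,0,1)$. In each case there are
$(s^3-s)/6$ index triples, and each contributes $s^{-3}$ to the limit.
\end{proof}

\subsection{Reduction to coalescing walks}

A \emph{walk system} is a finite Markov chain on an acyclic graph, with
starting vertices $o_0,o_1,o_2$ and exactly three absorbing vertices
$\partial_0,\partial_1,\partial_2$. Every nonabsorbing vertex independently
picks one outgoing edge, and all walks follow these edges. The system
\emph{realizes} $\phi$ if the walks from $o_0,o_1,o_2$ end at a triple
distributed as $(\partial_{\phi_0},\partial_{\phi_1},\partial_{\phi_2})$.
Paths in a walk system run backward in evolutionary time.

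\begin{prop}\label{prop:reduce}
Let $k\ge3$. If a network with $N$ vertices produces $P_t$ under a reversible
model, then a walk system with at most $N$ vertices realizes $\phi$.
\end{prop}

\begin{proof}
Condition on a possible tree $T$ of parent choices. By reversibility, the
process on $T$ can be rooted anywhere. Take a common eigenbasis of $TM$ that
is orthonormal in $L^2(\pi)$ and contains the constant $1$. For basis elements
$f_0,f_1,f_2$, rooting at the median of the three leaves $Y_j$ gives
\[
\E[f_0(Y_0)f_1(Y_1)f_2(Y_2)\mid T]=\lambda_T\,\E_\pi[f_0f_1f_2],
\qquad\lambda_T\ge0 .
\]
Unless all $f_j$ are constant, the average over $T$ is zero, so every term is
zero. Thus the $Y_j$ are independent with distribution $\pi$ given any $T$.

Now root $T$ at the leaf $X_i$. Say that $j$ \emph{fixes} a state $z$ if
$M(z\mid z)=1$ for every matrix on the path from $X_i$ to $Y_j$. All diagonal
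entries are positive, since nonnegative eigenvalues give
$M(x\mid x)\ge\pi(x)$. If no $j$ fixed $z$, then the process could start at
$X_i=z$, leave $z$ at the first opportunity on each path, and make no other
change. This is impossible, because $X_i\in\{Y_0,Y_1,Y_2\}$.

If $j$ fixes $z$, then $Y_j=z$ implies $X_i=z$ by reversibility. By the
independence of the $Y_j$, different indices cannot fix different states. So
one index $j=\psi_i(T)$ fixes every state, and the path from $X_i$ to $Y_j$
consists of identity edges. When the $Y_j$ are distinct, the leaves determine
$\psi(T)$. Since $T$ is independent of the $Y_j$ and $k\ge3$, it follows that
$\psi(T)$ is distributed as $\phi$.

Let $Z_j$ be the set of vertices with a directed path to $Y_j$ consisting of
identity edges of positive probability. These sets are disjoint, since
otherwise $Y_j=Y_{j'}$ on some possible tree. The lineage of $X_i$ reaches
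$Z_{\psi_i}$ along identity edges. By disjointness it meets no other $Z_j$ on
the way. Reverse the edges, make each $Z_j$ into one absorbing vertex
$\partial_j$, and keep the vertices that the lineages of the $X_i$ can reach.
\end{proof}

The \emph{weight} of a path is the product of its edge probabilities. Write
$[x_1\to y_1,\dots,x_m\to y_m]$ for the total weight of the systems of
pairwise vertex-disjoint paths with the indicated ends. Trivial paths are
allowed.

\begin{prop}\label{prop:switch}
Consider a finite acyclic Markov chain with one absorbing vertex $\partial$.
Suppose that every path from $\{u,u'\}$ to $\{v,v'\}$ meets every path from
$o$ to $\partial$. Then
\[
[o\to v,\ u\to v',\ u'\to\partial]\le
[o\to v,\ u\to\partial]\,[o\to v',\ u'\to\partial].
\]
\end{prop}

\begin{proof}
Let $(P_1,P_2,P_3)$ be counted on the left, and let $T$ be a path from $o$ to
$\partial$. The paths $T$ have total weight one. Let $z_1,\dots,z_m$ be the
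common vertices of $T$ and $P_2$, in order. The part of $T$ before $z_1$
misses $P_3$, and the part after $z_m$ misses $P_1$. Otherwise we could splice
together a path from $o$ to $\partial$ that misses $P_2$.

No segment of $T$ between consecutive $z_i$ meets both $P_1$ and $P_3$. If it
met $P_1$ and later $P_3$, splicing would again avoid $P_2$. If it met $P_3$
and later $P_1$, splicing would give a path from $u'$ to $v$. By the previous
paragraph and acyclicity, that path would miss the path which follows $T$ to
$z_1$, then $P_2$ to $z_m$, then $T$ to $\partial$.

Form a path $A$ from $u$ to $\partial$ that starts along $P_2$ and ends along
$T$, and a path $B$ from $o$ to $v'$ that starts along $T$ and ends along
$P_2$. Between consecutive $z_i$, give the segment of $T$ to $A$ if it meets
$P_3$, and to $B$ otherwise. Give the segment of $P_2$ to the other path. Then
$A$ misses $P_1$ and $B$ misses $P_3$.

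The map $(P_1,P_2,P_3,T)\mapsto(P_1,A,B,P_3)$ preserves weight. It is
injective, because the $z_i$ are the common vertices of $A$ and $B$, and a
middle segment of $A$ came from $T$ exactly when it meets $P_3$.
\end{proof}

\begin{prop}\label{prop:walk}
Fix $s$ and $K$. If $\phi$ is realized by walk systems with at most $N$
vertices for a sequence of values $t\to0$, then
\[
\frac Uy+\frac V{y^2}\le\frac13-\frac1{12N^2}.
\]
\end{prop}

\begin{proof}
We first identify the paths that contribute to $y$, $U$ and $V$. We then bound
$U$ and $V$ in terms of one random variable with few values.

\emph{Contributing paths.} Merge parallel edges. Pass to a subsequence on
which the graph is fixed and, for every path and every $0\le d\le6$, its
weight divided by $t^d$ converges in $[0,\infty]$. Call an edge \emph{major}
if its probability has a positive limit. Let $R_j$ be the set of vertices
reachable from $o_j$ by major edges. Since $P(\phi_j=j)\to1$, all maximal
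major paths from $R_j$ end at $\partial_j$. So the $R_j$ are disjoint. Call a
major path from $o_j$ to $\partial_j$ a \emph{trunk} of $R_j$.

A path from $R_j$ to $R_{j+d}$ has weight $O(t^d)$ for $d=1,2$, as one sees by
extending it at both ends with major edges. A \emph{jump of type $j$} is a
path $e$ from a vertex $e^-\in R_j$ to a vertex $e^+\in R_{j+1}$, with no
interior vertex in $R_0\cup R_1\cup R_2$, whose weight is asymptotic to $q_et$
for some \emph{rate} $q_e>0$. Cutting a path at its vertices in
$R_0\cup R_1\cup R_2$ shows that a path from $R_j$ to $R_{j+1}$ with weight of
order $t$ consists of major edges and one jump.

A path from $R_j$ to $R_{j+2}$ with weight of order $t^2$ meets every trunk of
$R_{j+1}$, by the first bound in \eqref{eq:small}. So it consists of major
edges and two jumps. In particular, for each $j$:
\begin{equation}\label{eq:cross}
\text{a major path in $R_j$ from some $e^+$ to some $f^-$ meets every trunk of
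$R_j$.}
\end{equation}

Finally, consider disjoint paths $o_0\to\partial_0$ and $o_2\to\partial_1$.
Suppose the first misses a trunk of $R_1$. Given that walks $0$ and $2$ take
these paths, walk $1$ follows that trunk until it meets the second path with
probability bounded away from zero. This gives $\phi=(0,1,1)$, so the pair has
weight $O(t^6)$. Thus in a pair contributing to $V$, the first path visits
$R_1$. It then consists of major edges and three jumps, and the second path
consists of major edges and two jumps.

\emph{Factoring the sums.} From now on, brackets refer to major paths with
their limiting weights. These weights define a Markov chain on each $R_j$. The
letters $f,g,e$, with or without primes, denote jumps of types $0,1,2$. Run
coalescing walks in $R_2$ from $g^+$ and $o_2$. By \eqref{eq:cross}, if the
first visits $e^-$, then so does the second. Hence
\begin{equation}\label{eq:dom}
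[g^+\to e^-]\le[o_2\to e^-].
\end{equation}
Jumps $f$ and $e$ have disjoint interiors. Otherwise, exchanging their tails
would write a weight of order $t^2$ as the weight of a path from $R_2$ to
$R_1$ times a weight tending to zero. Therefore $y=\sum_f\theta_f$, where
\[
\theta_f=q_f\sum_eq_e\,[o_2\to e^-]\,[o_0\to f^-,\ e^+\to\partial_0].
\]

In a pair contributing to $U$, walk $0$ uses jumps $f,g'$ and walk $1$ uses
jumps $g,e$. Keep only the requirements of disjointness within $R_0$ and
$R_1$, and apply \eqref{eq:dom}. This gives
\begin{equation}\label{eq:U}
U\le\sum_f\theta_f\sum_{g,g'}q_gq_{g'}\,[o_1\to g^-,\ f^+\to g'^-].
\end{equation}
In a pair contributing to $V$, walk $0$ uses $f,g,e'$ and walk $2$ uses
$e,f'$. The factor from $R_0$ is
$[o_0\to f^-,\ e^+\to f'^-,\ e'^+\to\partial_0]$. By \eqref{eq:cross},
Proposition \ref{prop:switch} applies to it. With \eqref{eq:dom} we obtain
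\begin{equation}\label{eq:V}
V\le\sum_{f,f'}\theta_f\theta_{f'}\sum_gq_g\,
[f^+\to g^-,\ f'^+\to\partial_1].
\end{equation}

\emph{The estimate in $R_1$.} Put $h(v)=\sum_gq_g[v\to g^-]$. This is the
expected total rate of the jumps that start on the walk from $v$. Since
$P(\phi_1=2)\sim t$, we have $h(o_1)=1$.

Let $\sigma$ be the random choice of edges in $R_1$, and let $u\wedge v$ be
the vertex where the walks from $u$ and $v$ first meet. Draw $f$ and $f'$ from
the distribution $\theta/y$, independently of each other and of $\sigma$. Put
$H=h(o_1\wedge f^+)$ and $H'=h(o_1\wedge f'^+)$. By \eqref{eq:cross}, the walk
from $f^+$ visits no $g^-$ before it meets the walk from $o_1$. So
$\E h(f^+)=\E H$.

In \eqref{eq:U} and \eqref{eq:V}, count all pairs of paths and subtract the
intersecting pairs, split at their first common vertex. This gives
\[
U/y\le\E H-\E H^2,\qquad V/y^2\le\E H-\E h(f^+\wedge f'^+).
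\]
The walks from $f^+$ and $f'^+$ coincide from the later of $o_1\wedge f^+$ and
$o_1\wedge f'^+$ onward. By the Markov property,
$\E h(f^+\wedge f'^+)\ge\E\min(H,H')$.

Let $F(x)=P(H>x)$. Given $\sigma$, the variables $H,H'$ are independent and
identically distributed, so $P(\min(H,H')>x)\ge F(x)^2$. Hence
\[
\frac Uy+\frac V{y^2}\le\int_0^\infty F(x)\,(2-2x-F(x))\,dx
\le\frac13-\int_0^1(1-x-F(x))^2\,dx .
\]
The variable $H$ has fewer than $N$ values. So $[0,1]$ splits into at most $N$
intervals, of lengths $\ell_i$, on which $F$ is constant. The last integral is
at least $\sum_i\ell_i^3/12\ge1/(12N^2)$.
\end{proof}

\begin{thm}\label{thm:rev}
For every reversible model with $k\ge3$ states, every $n\ge6$ and every
$r\ge0$, we have $\calm_r\subsetneq\calm_{r+1}$.
\end{thm}

\begin{proof}
Let $n=6$ and fix $r$. Put $N=2r+12$, $s=3N$ and $K=16N^2$. By
Proposition \ref{prop:orders},
\[
\frac Uy+\frac V{y^2}\ge\frac{(1-s^{-2})(1-K^{-1})^2}{3}
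\ge\frac13\Bigl(1-\frac1{9N^2}-\frac1{8N^2}\Bigr)>\frac13-\frac1{12N^2}.
\]
Propositions \ref{prop:basic}(1), \ref{prop:reduce} and \ref{prop:walk} show
that $P_t\notin\calm_r$ for all sufficiently small $t$. Now apply
Proposition \ref{prop:basic}(2).
\end{proof}

\begin{rmk}
By Proposition \ref{prop:basic}(3), both theorems give open sets of parameters
on which no reticulation can be saved. These sets may be small, and we make no
claim about generic parameters or practical sequence lengths. We do not know
whether three taxa suffice under the Jukes--Cantor model, or under the general
Markov model with two or three states.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{AH} R.~J. Aumann and S. Hart, \emph{Bi-convexity and bi-martingales},
Israel J. Math. \textbf{54} (1986), 159--180.

\bibitem{BS} M. Bordewich and C. Semple, \emph{A universal tree-based network
with the minimum number of reticulations}, arXiv:1707.08274.

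\bibitem{BGPW} M. Braverman, A. Garg, D. Pankratov, and O. Weinstein,
\emph{From information to exact communication}, STOC 2013; ECCC TR12-171.

\bibitem{BHIM} J. Brits, N. Holtgrefe, L. van Iersel, and S. Martin, \emph{On
tree-network distinguishability and full identifiability of phylogenetic
networks}, arXiv:2607.12919.

\bibitem{Cas} M. Casanellas, J. Fern\'andez-S\'anchez, E. Gross, B. Hollering,
and S. Sullivant, \emph{Phylogenetic networks evolving under equivariant
models}, arXiv:2612.22781.

\bibitem{Cur} B. Currie et al., \emph{Semialgebraic conditions for identifying
triangles in phylogenetic networks}, arXiv:2606.26673.

\bibitem{Eng} A.~K. Englander et al., \emph{Identifiability of phylogenetic
level-2 networks under the Jukes--Cantor model}, bioRxiv preprint, 2025.

\bibitem{GV} I. Gessel and G. Viennot, \emph{Binomial determinants, paths, and
hook length formulae}, Adv. Math. \textbf{58} (1985), 300--321.

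\bibitem{IKM} L. van Iersel, S. Kelk, and M. Mnich, \emph{Uniqueness,
intractability and exact algorithms: reflections on level-$k$ phylogenetic
networks}, arXiv:0712.2932.

\bibitem{Lin} B. Lindstr\"om, \emph{On the vector representations of induced
matroids}, Bull. London Math. Soc. \textbf{5} (1973), 85--90.

\bibitem{Sul} S. Sullivant, \emph{Phylogenetic network models as graphical
models}, arXiv:2507.23056.

\bibitem{XA} J. Xu and C. An\'e, \emph{Identifiability of local and global
features of phylogenetic networks from average distances}, arXiv:2110.11814.

\end{thebibliography}

\end{document}
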